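\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\title[Uniform long-time asymptotics]{Long-time asymptotics of the rectangular finite free heat flow, uniformly in the degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cuenca and McSwiggen showed that, at fixed degree and for nonnegative initial roots, the rescaled roots of the rectangular finite free heat flow converge to Laguerre zeros. We prove that for every complex initial polynomial, once the modulus of the time exceeds an absolute constant times an explicit scale $\Theta$, the roots are exactly the images of the Laguerre zeros under a conformal map. The map is given by a convergent series, with bounds uniform in the degree and in the integer rectangularity parameter. The threshold has the optimal order for every initial polynomial: two roots collide at a complex time of modulus comparable to $\Theta$. Beyond the threshold, we deduce that real polynomials have positive simple roots, and we obtain high-degree asymptotics for every root and every gap. We also give versions for long rectangular convolutions and for the ordinary finite free heat flow.
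\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Under the classical heat flow, a compactly supported probability measure approaches a Gaussian distribution after rescaling. In free probability the limit is the semicircle distribution, and it is approached in a very strong sense. Bercovici and Voiculescu \cite{BV} found that in the free central limit theorem for bounded variables, both the supports and the analytic densities converge. They called this \emph{superconvergence}.

Finite free probability replaces measures by polynomials of degree $d$. Here one can ask about each individual root, and one can ask whether the time needed to approach equilibrium deteriorates as $d$ grows. We answer these questions for the rectangular finite free heat flow of Cuenca and McSwiggen \cite{CM}.

Fix integers $d\ge2$ and $n\ge0$, and put
\[
N=n+d,\qquad h=\sqrt{d/N}\in(0,1].
\]
We write $m^{\downarrow j}=m(m-1)\cdots(m-j+1)$, and $e_j$ for the $j$-th elementary symmetric polynomial. If $p$ and $q$ are monic with root vectors $a,a'\in\C^d$, their \emph{rectangular convolution} $p\boxplus_d^nq$, introduced in \cite{GM}, is the monic polynomial whose root vector $a''$ satisfies
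\begin{equation}\label{eq:conv}
\frac{e_k(a'')}{d^{\downarrow k}N^{\downarrow k}}=\sum_{i+j=k}\frac{e_i(a)}{d^{\downarrow i}N^{\downarrow i}}\,\frac{e_j(a')}{d^{\downarrow j}N^{\downarrow j}},\qquad 0\le k\le d.
\end{equation}
Let $\xi_1>\dots>\xi_d>0$ be the zeros of the Laguerre polynomial $L_d^{(n)}$, and let $\ell(x)=\prod_k(x-\xi_k)$. The \emph{rectangular finite free heat flow} is convolution with $\prod_k(x-2t\xi_k)$. By \cite[Corollary 2.6]{CM}, it is given by
\begin{equation}\label{eq:flow}
p(x,t)=\exp\Big(-2t\big(x\partial_x^2+(n+1)\partial_x\big)\Big)p(x).
\end{equation}
We take \eqref{eq:flow} as the definition for all complex $p$ and $t$ and all $n\ge0$. (In \cite{CM} it is assumed that $n\ge d$.)

The long-time theorem of Cuenca and McSwiggen \cite[Theorem 4.1]{CM} states that if $p$ has nonnegative roots, then the ordered roots $x_k(t)$ of $p(x,t)$ satisfy
\begin{equation}\label{eq:CM}
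\lim_{t\to\infty}x_k(t)/t=2\xi_k.
\end{equation}
They bound the error by $O(t^{-1/2})$ for fixed $d$, $n$ and $p$ \cite[Remark 4.2]{CM}. The same root dynamics and their long-time behavior were studied as frozen Calogero--Moser--Sutherland models by Voit and Woerner \cite{VW1} and by Voit \cite{Voit}, and the spectrum of the linearization is known from \cite{AV}. In the other limit, $d\to\infty$ at fixed $t$, the scaled root distribution converges weakly to a rectangular free convolution with a Marchenko--Pastur law; see \cite{Cuenca}, \cite[Theorem 4.5]{CM} and also \cite{VW2}. Complex initial roots have been considered for the ordinary heat flow in \cite{HHJK,HV,HJK}, which describe limiting root distributions. In particular, \cite{HJK} treats powers of a fixed polynomial and recovers the semicircle law by sending first the degree and then the time to infinity.

At fixed degree, the implicit function theorem expands $x_k(t)/t$ in powers of $1/t$ for large $t$. The difficulty is uniformity in $d$. On the time scale of the high-degree limit, a root is typically displaced from its equilibrium position by a number of spacings proportional to $d$, so it cannot be treated in isolation from its neighbors. We show that all the roots are moved by a single conformal map, which is controlled independently of $d$ and $n$.

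\subsection{Overview and main results}

For $p(x)=\prod_{i=1}^d(x-a_i)$ with $a_i\in\C$, let $\bar a=\frac1d\sum_ia_i$ and $v=\frac1d\sum_i(a_i-\bar a)^2$. Throughout, a bar denotes an average. Define
\begin{equation}\label{eq:theta}
\tau=\frac{\bar a}{2N},\qquad \Theta=\frac{|\bar a|}{N}+\frac{\max_i|a_i-\bar a|}{\sqrt{dN}}.
\end{equation}
If the initial roots are $O(d)$, as in the high-degree scaling, then $\Theta=O(1)$. The Laguerre zeros lie in the interior of the disc
\[
\D=\big\{x\in\C\ :\ |x-N|\le5\sqrt{dN}\big\}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $K\ge1$ with the following property. For all integers $d\ge2$, $n\ge0$ and every monic $p\in\C[x]$ of degree $d$, there are polynomials $\pi_2,\pi_3,\dots$ with
\[
\deg\pi_m<m,\qquad \sup_\D|\pi_m|\le h\,(K\Theta)^m,
\]
such that the following hold for every $t\in\C$ with $|t|>5K\Theta$.
\begin{enumerate}
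\item[(a)] The holomorphic map
\begin{equation}\label{eq:phi}
\phi_t(x)=2(t+\tau)\,x\,\Big(1+\sum_{m\ge2}\frac{\pi_m(x)}{(t+\tau)^m}\Big)
\end{equation}
is injective on $\D$, and the roots of $p(x,t)$ are exactly $x_k(t)=\phi_t(\xi_k)$, $k=1,\dots,d$.
\item[(b)] Put $\delta=K\Theta/|t+\tau|$. Then $\delta\le1/4$, and for all $j\ne k$,
\begin{equation}\label{eq:relative}
\left|\frac{x_k(t)}{2(t+\tau)\xi_k}-1\right|\le2h\delta^2,\qquad
\left|\frac{x_j(t)-x_k(t)}{2(t+\tau)(\xi_j-\xi_k)}-1\right|\le10\delta^2.
\end{equation}
\item[(c)] If $p$ has real coefficients and $t>0$, then $x_1(t)>\dots>x_d(t)>0$.
\end{enumerate}
The polynomial $\pi_m$ depends only on $d$, $n$ and $e_1(a),\dots,e_m(a)$. In particular,
\begin{equation}\label{eq:pi2}
\pi_2(x)=\frac{Nv-(d-1)\bar a^2}{8(d-1)N^2(N-1)}\,(x-N-d+1).
\end{equation}
\end{theorem}

The errors in \eqref{eq:relative} are relative, so they control even the smallest root and the smallest gap. We make no attempt to optimize $K$.

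Section \ref{sec:linear} introduces coordinates in which the flow is a translation. Section \ref{sec:transport} contains the main argument. There we write the velocity of the roots as a ratio of two polynomial Wronskians, estimate this ratio on a circle far from the roots, and apply the maximum principle.

Section \ref{sec:asymptotics} proves Theorem \ref{thm:main} and shows that, for every $p$, the largest modulus of a complex collision time is comparable to $\Theta$ (Theorem \ref{thm:collision}). It also gives high-degree asymptotics for all roots and gaps, with Bessel and Airy zeros at the edges when $n$ is fixed (Theorem \ref{thm:high}). This last result allows complex initial roots, but it needs them to be $O(d)$ and needs $|t|$ to exceed a constant. It therefore sharpens the weak convergence in \cite[Theorem 4.5]{CM} only in that range.

Section \ref{sec:further} extends the estimates \eqref{eq:relative} to long rectangular convolutions and to the ordinary finite free heat flow. For the latter, a real polynomial with roots in the unit disc is real-rooted after time $O(1/d)$.

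Two earlier ideas lie behind our approach. One is the classical change of variable that matches the solutions of a second-order equation with those of a comparison equation; see \cite{Olver}. The other is the use of smooth maps to transport a reference model, as in \cite{BFG,Shch} for $\beta$-ensembles and in \cite{GS} for free probability.

\section{Linearization of the flow}\label{sec:linear}

Below, $C$ denotes an absolute constant that may change from line to line. We use the Grace--Walsh--Szeg\H{o} theorem \cite[Section 3.4]{RS} in the following form: if a polynomial $F(u_1,\dots,u_d)$ is symmetric and affine in each variable, and the $u_i$ lie in a closed disc, then $F(u_1,\dots,u_d)=F(u,\dots,u)$ for some $u$ in that disc.

\subsection{Translation coordinates}

For $\sigma\in\C^d$, put
\[
P_\sigma(x)=\sum_{j=0}^d(-1)^jN^{\downarrow j}e_j(\sigma)\,x^{d-j}.
\]
Every monic $p$ of degree $d$ equals $P_\sigma$ for a vector $\sigma$ that is unique up to order, determined by $e_j(\sigma)=e_j(a)/N^{\downarrow j}$. Its entries have mean $2\tau$. With $\one=(1,\dots,1)$, the explicit formula for $L_d^{(n)}$ gives $P_\one=\ell$, and clearly
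\begin{equation}\label{eq:scaling}
P_{s\sigma}(sx)=s^dP_\sigma(x).
\end{equation}
The next lemma restates the coefficient evolution of \cite[Section 2.1]{CM}.

\begin{lemma}\label{lem:translate}
If $p=P_\sigma$, then $p(x,t)=P_{\sigma+2t\one}(x)$.
\end{lemma}

\begin{proof}
We have $\partial_se_j(\sigma+s\one)=(d-j+1)e_{j-1}(\sigma+s\one)$, while $x\partial_x^2+(n+1)\partial_x$ sends $x^{d-j+1}$ to $(d-j+1)(N-j+1)x^{d-j}$. Comparing coefficients gives $\partial_sP_{\sigma+s\one}=-(x\partial_x^2+(n+1)\partial_x)P_{\sigma+s\one}$.
\end{proof}

\subsection{Size of the coordinates}

For $m\ge1$, the truncated exponential satisfies
\begin{equation}\label{eq:exp}
\exp_m(w):=\sum_{j=0}^m\frac{w^j}{j!}\ne0\qquad\text{for }|w|\le m/5.
\end{equation}
Indeed, since $e^{7/5}<5$, on this disc we have
\[
|e^w-\exp_m(w)|\le\frac{|w|^{m+1}}{(m+1)!}e^{|w|}\le(e/5)^{m+1}e^{m/5}<e^{-m/5}\le|e^w|.
\]

\begin{lemma}\label{lem:size}
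If $p=P_\sigma$, then $|\sigma_i-2\tau|\le10h\Theta$ for all $i$.
\end{lemma}

\begin{proof}
Let $Q(\theta)=\sum_j(-1)^j\binom dj\theta^{d-j}/N^{\downarrow j}$. We first show that each root $\theta$ of $Q$ satisfies
\begin{equation}\label{eq:pade}
|N\theta|\le5,\qquad|N\theta-1|\le10h.
\end{equation}
Up to reversal and sign, $Q$ is a Pad\'e numerator of the exponential function, and bounds of this kind are classical \cite{SV}. The polynomial $Q$ is a constant multiple of the $n$-th derivative of $\theta^N\exp_N(-1/\theta)$. So the first bound follows from \eqref{eq:exp} and the Gauss--Lucas theorem.

For the second, let $\Gamma$ have density $u^ne^{-u}/n!$ on $(0,\infty)$ and put $B_m(w)=\E(\Gamma-w)^m$. Then $B_d(w)=N^{\downarrow d}w^dQ(1/w)$. Integration by parts gives $\E[\Gamma f(\Gamma)]=(n+1)\E f(\Gamma)+\E[\Gamma f'(\Gamma)]$ for polynomials $f$, whence
\[
B_{m+1}=(n+1+m-w)B_m+mwB_{m-1}.
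\]
Thus $B_d(w)$ is the determinant of a tridiagonal matrix with diagonal entries $n+1+m-w$ for $0\le m<d$, and off-diagonal entries $\sqrt{-mw}$ for $1\le m<d$. Since $Q(0)\ne0$, we may take $w=1/\theta$, and the matrix is then singular. Gershgorin's theorem gives $|N-w|\le d+2\sqrt{d|w|}$. Dividing by $|w|\ge N/5$ yields $|N\theta-1|\le5h^2+2\sqrt5\,h\le10h$.

Now $\prod_i(s-\sigma_i)=\sum_j(-1)^je_j(a)s^{d-j}/N^{\downarrow j}$ is symmetric in $a$ and affine in each $a_l$. By the Grace--Walsh--Szeg\H{o} theorem, each $\sigma_i$ has the form $a'\theta$, where $Q(\theta)=0$ and $|a'-\bar a|\le\max_l|a_l-\bar a|$. Therefore
\[
\Big|\sigma_i-\frac{\bar a}N\Big|\le\frac{5\max_l|a_l-\bar a|}{N}+\frac{10h|\bar a|}{N}\le10h\Theta.\qedhere
\]
\end{proof}

\subsection{Evolution of the moments}

By Lemma \ref{lem:translate} and \eqref{eq:scaling}, $(2t)^{-d}p(2tx,t)\to\ell(x)$ as $|t|\to\infty$, so the roots are simple for large $|t|$. There they satisfy
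\[
\dot x_k=2(n+1)+4\sum_{l\ne k}\frac{x_k}{x_k-x_l}.
\]
Let $S_j(t)=\sum_kx_k(t)^j$. Symmetrizing in $k$ and $l$ gives the familiar recursion (compare \cite{VW2})
\begin{equation}\label{eq:moments}
\dot S_j=2j\Big((n+1-j)S_{j-1}+\sum_{i=0}^{j-1}S_iS_{j-1-i}\Big).
\end{equation}
It holds for all $t\in\C$, because the $S_j$ are polynomials. In particular, the mean of the roots and the quantity $v(t)=\frac1d\sum_k(x_k(t)-\bar x(t))^2$ are
\begin{equation}\label{eq:variance}
\bar x(t)=\bar a+2Nt,\qquad v(t)=v+4(d-1)(\bar at+Nt^2).
\end{equation}
Taking $p=x^d$ and $t=1/2$ shows that the $\xi_k$ have mean $N$ and variance $(d-1)N$.

\section{Transport of the roots}\label{sec:transport}

Throughout this section we fix $b\in\C^d$ with $\max_i|b_i|\le1$ and $\sum_ib_i=0$, and we follow the roots of $P_{\one+h\varepsilon b}$ as $\varepsilon$ moves away from $0$. Alongside $x$ we use the coordinate $z$ defined by
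\[
x=N(1+hz)=N+\sqrt{dN}\,z,
\]
in which $\D=\{|z|\le5\}$. The $\xi_k$ are the eigenvalues of the Jacobi matrix with diagonal entries $2m+n+1$ for $0\le m<d$, and off-diagonal entries $\sqrt{m(m+n)}$ for $1\le m<d$. Hence $|\xi_k-N|\le d+2\sqrt{dN}$, and their $z$-coordinates $\zeta_k$ lie in $[-3,3]$.

\subsection{A first-order equation}

Write $\cD=x\partial_x$. The Laguerre equation, of which $\ell$ is a solution, is
\begin{equation}\label{eq:laguerre}
\cD^2y=(x-n)\cD y-d\cdot xy.
\end{equation}
For any holomorphic function $y$, define
\begin{equation}\label{eq:T}
\cT_\varepsilon y=\sum_{j=0}^d\frac{e_j(h\varepsilon b)}{d^{\downarrow j}}\,\partial_s^j\big[s^dy(x/s)\big]_{s=1}
=\sum_{j=0}^d\frac{e_j(h\varepsilon b)}{d^{\downarrow j}}\,(d-\cD)^{\downarrow j}y.
\end{equation}
The polynomial $u\mapsto P_{\one+u}(x)$ is symmetric and affine in each variable, so it is determined by its diagonal values $P_{s\one}(x)=s^d\ell(x/s)$. Taylor's formula therefore gives
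\[
P_{\one+h\varepsilon b}=\cT_\varepsilon\ell.
\]

We will apply $\cT_\varepsilon$ to the other solutions of \eqref{eq:laguerre} as well. Let a pair of polynomials $(\alpha,\beta)$ represent the expression $\alpha y+\beta\cD y$. For every solution $y$, the operator $\cD$ acts on such pairs by
\begin{equation}\label{eq:pairs}
\cD(\alpha,\beta)=\big(\cD\alpha-d\cdot x\beta,\ \alpha+\cD\beta+(x-n)\beta\big).
\end{equation}
Applying the last operator in \eqref{eq:T} to $(1,0)$ gives a pair $A\in\C[x,\varepsilon]^2$ that represents $\cT_\varepsilon y$ for every solution $y$. Define three polynomials in $x$ and $\varepsilon$ by
\[
W=\det(A,\cD A),\qquad V=\det(A,\partial_\varepsilon A),\qquad U=\det(\cD A,\partial_\varepsilon A),
\]
where $\cD A$ is given by \eqref{eq:pairs}. Note that $W(x,0)=1$.

\begin{lemma}\label{lem:wronskian}
The polynomial $P=P_{\one+h\varepsilon b}(x)$ satisfies
\begin{equation}\label{eq:transport}
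W\,\partial_\varepsilon P-V\,\cD P+UP=0.
\end{equation}
If $y_1,y_2$ are local solutions of \eqref{eq:laguerre} and $Y_i=\cT_\varepsilon y_i$, then
\begin{equation}\label{eq:wronskians}
\begin{aligned}
Y_1\cD Y_2-Y_2\cD Y_1&=W\,(y_1\cD y_2-y_2\cD y_1),\\
Y_1\partial_\varepsilon Y_2-Y_2\partial_\varepsilon Y_1&=V\,(y_1\cD y_2-y_2\cD y_1).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Cramer's identity for three vectors in the plane reads $W\partial_\varepsilon A-V\cD A+UA=0$. Evaluating it on $y=\ell$ gives \eqref{eq:transport}. The identities \eqref{eq:wronskians} express the multiplicativity of the determinant.
\end{proof}

By \eqref{eq:transport}, the roots move with velocity $-xV/W$ wherever $W\ne0$. The polynomials $V$ and $W$ do not depend on $y_1,y_2$. To estimate them at a given point, we may therefore use any convenient pair of solutions defined near that point.

\subsection{Local solutions away from the roots}

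Put $r=10$ if $h\le1/20$, and $r=40$ otherwise. This choice keeps the circle $|z|=r$ away from the singular point $x=0$. On the annulus $r-1\le|z|\le r+1$ we have
\begin{equation}\label{eq:annulus}
9\le|z|\le41,\qquad 9/20\le|1+hz|\le42.
\end{equation}
In the next lemma, solutions are regarded as functions of $z$ and primes denote $\partial_z$.

\begin{lemma}\label{lem:local}
Let $\rho=1/12000$ and $|z_0|=r$. On the disc $|z-z_0|\le\rho$, equation \eqref{eq:laguerre} has two zero-free solutions with
\[
\left|\frac{y_i'}{y_i}\right|\le121d\quad(i=1,2),\qquad\left|\frac{y_2'}{y_2}-\frac{y_1'}{y_1}\right|\ge\frac d4.
\]
\end{lemma}

\begin{proof}
Take $y_1=\ell$. On the annulus, $|\ell'/\ell|\le\sum_k|z-\zeta_k|^{-1}\le d/6$. By reduction of order, $y_2=\ell J$ is a solution whenever $J'=\mathcal E$, where $\mathcal E=e^xx^{-n-1}\ell^{-2}$. We compute
\[
\psi:=\frac{\mathcal E'}{\mathcal E}=d\cdot\frac{z+h(1-1/d)}{1+hz}-2\frac{\ell'}{\ell}.
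\]
On the annulus the first fraction has modulus at least $(|z|-1)/(|z|+1)\ge4/5$, and at most $94$. Thus $d/3\le|\psi|\le100d$ there.

Put $\lambda=\psi(z_0)$. Cauchy's estimate gives $|\psi'|\le200d$ for $|z-z_0|\le1/2$, so $|\psi/\lambda-1|\le1/10$ for $|z-z_0|\le2\rho$. Let $z_*=z_0-2\rho|\lambda|/\lambda$, and define
\[
J(z)=\frac{\mathcal E(z)}{\lambda}+\int_{z_*}^z\mathcal E(w)\Big(1-\frac{\psi(w)}\lambda\Big)\,\mathrm dw.
\]
Then $J'=\mathcal E$. If $|z-z_0|\le\rho$, the unit vector $\mathbf e$ pointing from $z_*$ to $z$ satisfies $|\arg(\lambda\mathbf e)|\le\pi/6$. On the segment from $z_*$ to $z$ we therefore have $\mathrm{Re}(\psi\mathbf e)\ge\frac34|\lambda|$, and so
\[
|\mathcal E(w)|\le|\mathcal E(z)|\exp\big(-\tfrac34|\lambda|\,|z-w|\big).
\]
It follows that the integral has modulus at most $\frac2{15}|\mathcal E(z)/\lambda|$. Hence $J(z)\ne0$ and $d/4\le|J'/J|\le120d$, which proves the lemma.
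\end{proof}

The next lemma will show that $\cT_\varepsilon$ keeps these solutions zero-free for a range of $\varepsilon$ that does not depend on $d$.

\begin{lemma}\label{lem:grace}
Let $f$ be holomorphic and zero-free near the disc $|\nu|\le8\gamma$, with $|f'/f|\le d/(8\gamma)$ on that disc. If $u\in\C^d$ and $\max_i|u_i|\le\gamma$, then
\[
\sum_{j=0}^d\frac{e_j(u)}{d^{\downarrow j}}f^{(j)}(0)\ne0.
\]
\end{lemma}

\begin{proof}
We may assume $f(0)=1$, so that $e^{-d}\le|f|\le e^d$. By Cauchy's estimates, for $|\nu|\le\gamma$ the Taylor polynomial of degree $d$ differs from $f$ by at most $e^d\sum_{j>d}8^{-j}<e^{-d}$. It therefore has no zeros with $|\nu|\le\gamma$. The sum in the statement reduces to this Taylor polynomial at $u=\nu\one$, so the Grace--Walsh--Szeg\H{o} theorem applies.
\end{proof}

\subsection{A uniform bound on the velocity}

\begin{proposition}\label{prop:velocity}
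There are absolute constants $\varepsilon_1,C_1>0$ such that $W\ne0$ and $|V/W|\le C_1h$ whenever $|z|\le10$ and $|\varepsilon|\le\varepsilon_1$.
\end{proposition}

\begin{proof}
Fix $z_0$ with $|z_0|=r$, take $y_1,y_2$ from Lemma \ref{lem:local}, and let $|z-z_0|\le\rho/2$. If $s=1+h\nu$, then $x/s$ has coordinate $(z-\nu)/(1+h\nu)$. So \eqref{eq:T} becomes
\[
Y_i(z,\varepsilon)=\sum_{j=0}^d\frac{e_j(\varepsilon b)}{d^{\downarrow j}}f_i^{(j)}(0),\qquad f_i(\nu)=(1+h\nu)^d\,y_i\Big(\frac{z-\nu}{1+h\nu}\Big).
\]
For $|\nu|\le1/2$, the $\nu$-derivative of $(z-\nu)/(1+h\nu)$ has modulus at most $168$, by \eqref{eq:annulus}. Thus for $|\nu|\le\rho/336$ the function $f_i$ is zero-free and $|f_i'/f_i|\le(2+168\cdot121)d$. Lemma \ref{lem:grace} therefore applies with an absolute constant $\gamma>0$.

Consequently $Y_i(z,\cdot)$ is a polynomial of degree at most $d$ with no zeros in $|\varepsilon|\le\gamma$. Factoring it gives
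\[
|\partial_\varepsilon\log Y_i|\le2d/\gamma\qquad\text{for }|z-z_0|\le\rho/2,\ |\varepsilon|\le\gamma/2.
\]
By Cauchy's estimate, $|\partial_\varepsilon\partial_z\log Y_i|\le4d/(\gamma\rho)$ at $z_0$. Let $\varepsilon_1=\gamma\rho/64$. For $|\varepsilon|\le\varepsilon_1$, the value of $\partial_z\log Y_i$ at $z_0$ is then within $d/16$ of $y_i'/y_i$. Hence, at $z_0$,
\[
|\partial_z\log(Y_2/Y_1)|\ge d/8,\qquad|\partial_\varepsilon\log(Y_2/Y_1)|\le4d/\gamma.
\]
Since $\cD=h^{-1}(1+hz)\partial_z$, the identities \eqref{eq:wronskians} show that $W\ne0$ at $z_0$, and that
\[
\left|\frac VW\right|=\frac h{|1+hz_0|}\left|\frac{\partial_\varepsilon\log(Y_2/Y_1)}{\partial_z\log(Y_2/Y_1)}\right|\le\frac{72h}\gamma.
\]

This holds at every point of the circle $|z|=r$. By the argument principle, the number of zeros of $W(\cdot,\varepsilon)$ inside the circle is constant for $|\varepsilon|\le\varepsilon_1$. It is zero, because $W(\cdot,0)=1$. The maximum principle now extends the bound on $V/W$ to $|z|\le r$.
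\end{proof}

\subsection{The conformal map}

Integrating the velocity field gives the following result.

\begin{proposition}\label{prop:map}
There are an absolute constant $\varepsilon_0\in(0,1]$ and a series $E(x,\varepsilon)=1+\sum_{m\ge2}E_m(x)\varepsilon^m$ with the following properties.
\begin{enumerate}
\item[(a)] $E_m$ is a polynomial of degree less than $m$, and $|E_m|\le h\varepsilon_0^{-m}$ for $|z|\le6$. Its coefficients are real polynomials in $e_2(b),\dots,e_m(b)$, homogeneous of degree $m$ in $b$. Moreover,
\[
E_2(x)=-\frac{h^2e_2(b)}{d(d-1)}\,(x-N-d+1).
\]
\item[(b)] If $\delta=|\varepsilon|/\varepsilon_0\le1/4$, then on $\D$ we have
\begin{equation}\label{eq:Ebounds}
|E-1|\le2h\delta^2,\qquad|\partial_x(xE)-1|\le10\delta^2.
\end{equation}
The map $x\mapsto xE(x,\varepsilon)$ is injective on $\D$, and it sends $\xi_1,\dots,\xi_d$ to the roots of $P_{\one+h\varepsilon b}$.
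\end{enumerate}
\end{proposition}

\begin{proof}
Put $\omega=V/W$ and consider the holomorphic differential equation
\[
\partial_\varepsilon X=-X\,\omega(X,\varepsilon),\qquad X(x,0)=x.
\]
In the coordinate $z$, its right-hand side is bounded by $11C_1$ for $|z|\le10$ and $|\varepsilon|\le\varepsilon_1$. Let $\varepsilon_0=\min\{1,\varepsilon_1,1/(11C_1)\}$. By Picard's existence theorem, the solution starting in $|z|\le6$ exists for $|\varepsilon|<\varepsilon_0$, stays in $|z|\le7$, and is holomorphic in $(x,\varepsilon)$. We have $X=xE$, where
\[
E(x,\varepsilon)=\exp\Big(-\int_0^\varepsilon\omega\big(X(x,\varepsilon'),\varepsilon'\big)\,\mathrm d\varepsilon'\Big).
\]
Thus $|E-1|\le e^{h/11}-1\le h$, and Cauchy's estimates give the bound on the Taylor coefficients $E_m$.

Next we determine their form. Call a power series in $\varepsilon$ \emph{admissible} if its coefficient of $\varepsilon^j$ is a polynomial in $x$ of degree at most $j$, for every $j$. Admissible series form a ring, in which every series with constant term $1$ is invertible. The operator \eqref{eq:pairs} raises degrees by at most one and sends $(1,0)$ to $(0,1)$. So for $j\ge1$, the coefficient of $\varepsilon^j$ in $A$ has degree less than $j$. It follows that the entries of $A$, $\cD A$ and $\partial_\varepsilon A$ are admissible, and hence so is $\omega$.

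The equation $\partial_\varepsilon E=-E\,\omega(xE,\varepsilon)$ determines the $E_m$ recursively, and by induction $\deg E_m\le m-1$. The vector $b$ enters $A$ only through the products $\varepsilon^je_j(b)$, with real coefficients. This gives the stated dependence on $b$. Finally, $e_1(b)=0$, and the second entry of $(d-\cD)(d-1-\cD)(1,0)$ is $x-N-d+1$. Therefore
\[
\omega=\frac{2h^2e_2(b)}{d(d-1)}(x-N-d+1)\,\varepsilon+O(\varepsilon^2),
\]
which gives $E_1=0$ and the formula for $E_2$. This proves (a).

For (b), summing the series gives $|E-1|\le\frac43h\delta^2$ on $|z|\le6$. There $|x|\le7N$, so $|xE-x|\le10\sqrt{dN}\,\delta^2$. Cauchy's estimate on discs of radius $\sqrt{dN}$ gives the second bound in \eqref{eq:Ebounds}. As $10\delta^2<1$ and $\D$ is convex, $xE$ is injective on $\D$. By \eqref{eq:transport}, the function
\[
g(\varepsilon)=P_{\one+h\varepsilon b}\big(X(\xi_k,\varepsilon)\big)
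\]
satisfies $g'=-(U/W)g$, with $U/W$ evaluated along the trajectory. Since $g(0)=0$, it vanishes identically. The $d$ distinct points $X(\xi_k,\varepsilon)$ are therefore all the roots.
\end{proof}

\section{Asymptotics}\label{sec:asymptotics}

\subsection{Long-time asymptotics}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\Theta=0$, then $p=x^d$ and we take $\pi_m=0$. Otherwise write $p=P_\sigma$, and put
\[
b=\frac{\sigma-2\tau\one}{10h\Theta},\qquad\varepsilon=\frac{5\Theta}{t+\tau},\qquad K=\frac5{\varepsilon_0}.
\]
By Lemma \ref{lem:size}, $b$ satisfies the assumptions of Section \ref{sec:transport}. Since $|\tau|\le\Theta/2$, the condition $|t|>5K\Theta$ gives $|\varepsilon|/\varepsilon_0=K\Theta/|t+\tau|\le1/4$. Also,
\[
\sigma+2t\one=2(t+\tau)(\one+h\varepsilon b).
\]
By Lemma \ref{lem:translate}, \eqref{eq:scaling} and Proposition \ref{prop:map}, part (a) holds with
\[
\phi_t(x)=2(t+\tau)\,xE(x,\varepsilon),\qquad\pi_m=(5\Theta)^mE_m,
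\]
and the $\pi_m$ obey the stated bounds. Part (b) follows from \eqref{eq:Ebounds}, on integrating the second bound from $\xi_k$ to $\xi_j$.

By homogeneity, $\pi_m$ is obtained from $E_m$ by replacing $b$ with $(\sigma-2\tau\one)/(2h)$. Its coefficients are thus real polynomials in $e_1(a),\dots,e_m(a)$. If $p$ is real and $t>0$, the $x_k(t)$ are therefore real and $t+\tau>0$, so (c) follows from (b). Finally,
\[
e_2(\sigma-2\tau\one)=\frac{e_2(a)}{N(N-1)}-\binom d2\frac{\bar a^2}{N^2}=\frac d2\cdot\frac{(d-1)\bar a^2-Nv}{N^2(N-1)},
\]
which gives \eqref{eq:pi2}.
\end{proof}

\begin{remark}
For fixed $p$ we obtain $x_k(t)/t-2\xi_k=2\tau\xi_k/t+O(t^{-2})$. The exact rate in \eqref{eq:CM} is thus $1/t$ for every $p\ne x^d$ with nonnegative roots. The error $h\Theta^2/|t|^2$ that remains after the time shift cannot be improved in order. Indeed, for even $d$ and $p=(x^2-1)^{d/2}$, formula \eqref{eq:pi2} and the variance of the $\xi_k$ give $\max_k|\pi_2(\xi_k)|\ge h\Theta^2/8$.
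\end{remark}

\begin{remark}
Truncating \eqref{eq:phi} after $m=M$ changes the bracket by at most $2h\delta^{M+1}\le4^{-M}$. So for $|t|>5K\Theta$ and any $L\ge1$, the first $O(L\log d)$ moments of the initial roots determine every root of $p(x,t)$ to relative accuracy $d^{-L}$.
\end{remark}

\subsection{The last collision time}

The discriminant of $p(\cdot,t)$ is a polynomial in $t$ of degree $d(d-1)$, because $\ell$ has simple roots. We may therefore define
\[
t_*=\max\{\,|t|\ :\ t\in\C,\ p(\cdot,t)\text{ has a multiple root}\,\}.
\]

\begin{theorem}\label{thm:collision}
There is an absolute constant $c_0>0$ such that $c_0\Theta\le t_*\le5K\Theta$ for all integers $d\ge2$, $n\ge0$ and every monic $p\in\C[x]$ of degree $d$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:main}. For the lower bound, let $T>t_*$ and put $u=1/t$. The polynomial $P_{\one+u\sigma/2}$ has simple roots for $|u|\le1/T$. These roots are holomorphic functions $y_k(u)$ with $y_k(0)=\xi_k$, and the roots of $p(\cdot,t)$ are $x_k(t)=2t\,y_k(1/t)$. Set
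\[
f_k=\frac{y_k-y_d}{y_1-y_d}.
\]
Then $f_1=1$ and $f_d=0$, while for $1<k<d$ the function $f_k$ omits $0$ and $1$ and has $f_k(0)\in(0,1)$. Schottky's theorem \cite[Chapter XII]{Conway} says that a holomorphic function on a disc, which omits $0$ and $1$ and has modulus at most $1$ at the center, is bounded by an absolute constant on the concentric disc of half the radius. So $|f_k|\le C$ for $|u|\le1/(2T)$.

Let $g=\frac1d\sum_kf_k^2-\big(\frac1d\sum_kf_k\big)^2$. This function is bounded by an absolute constant on the same disc, and
\[
g(0)=\frac{(d-1)N}{(\xi_1-\xi_d)^2}\ge\frac{d-1}{36d}\ge\frac1{72}.
\]
By the Schwarz lemma there is $T'=C'T$, with $C'\ge2$ absolute, such that $|g(1/t)|\ge1/144$ for $|t|\ge T'$. For these $t$,
\[
v(t)=\big(x_1(t)-x_d(t)\big)^2g(1/t)\ne0.
\]
By \eqref{eq:variance}, it follows that $v(t)=4(d-1)N(t-t_1)(t-t_2)$ with $|t_1|,|t_2|\le T'$. In particular, $|\bar a|/N=|t_1+t_2|\le2T'$.

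On the circle $|t|=T'$ we now have $|v(t)|\le16dNT'^2$, and hence
\[
|x_k(t)-\bar x(t)|\le C|x_1(t)-x_d(t)|\le C\sqrt{dN}\,T.
\]
For each $j\ge1$, the sum $\sum_k(x_k(t)-\bar x(t))^j$ is a polynomial in $t$. The maximum principle at $t=0$ gives
\[
\Big|\sum_k(a_k-\bar a)^j\Big|\le d\,\big(C\sqrt{dN}\,T\big)^j.
\]
The left-hand sums are the Taylor coefficients of $\sum_k(1-(a_k-\bar a)w)^{-1}$, whose poles cannot cancel. So $\max_k|a_k-\bar a|\le C\sqrt{dN}\,T$. We conclude that $\Theta\le CT$, and we let $T$ decrease to $t_*$.
\end{proof}

\begin{remark}
The order $\Theta$ is also needed in Theorem \ref{thm:main}(c), where time is real. For $T>0$, the polynomial $p(x)=\prod_k(x+2T\xi_k)$ has $\Theta\le8T$, and its evolved roots $2(t-T)\xi_k$ are negative for all $t<T$.
\end{remark}

\subsection{High-degree asymptotics}

Let $d\to\infty$ with $n/d\to c\in[0,\infty)$. Recall that $\frac1d\sum_k\delta_{\xi_k/d}$ converges weakly to the Marchenko--Pastur law $\mathrm{MP}_c$, which has density $\sqrt{(y_+-y)(y-y_-)}/(2\pi y)$ between the points $y_\pm=(\sqrt{1+c}\pm1)^2$; see \cite[Theorem 3.1]{DS}. Its support lies in the open disc
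\[
\Omega=\big\{y\in\C\ :\ |y-1-c|<5\sqrt{1+c}\big\}.
\]
For large $d$, all the points $\xi_k/d$ lie in a fixed compact interval in $\Omega$.

\begin{theorem}\label{thm:high}
Let $n/d\to c\in[0,\infty)$ and $R>0$. Let $p_d$ be monic of degree $d$, with complex roots $|a_i|\le Rd$, and suppose that $\frac1d\sum_i\delta_{a_i/d}$ converges weakly to $\mu$. Fix $t\in\C$ with $|t|>15KR$. Then the maps $y\mapsto d^{-1}\phi_t(d\cdot y)$ converge locally uniformly on $\Omega$ to an injective holomorphic map $F_t$, which depends only on $\mu$, $c$ and $t$. Uniformly over all $j\ne k$,
\begin{equation}\label{eq:high}
\frac{x_k(t)}{d\,F_t(\xi_k/d)}\longrightarrow1,\qquad
\frac{x_j(t)-x_k(t)}{d\,\big(F_t(\xi_j/d)-F_t(\xi_k/d)\big)}\longrightarrow1.
\end{equation}
In particular, $\frac1d\sum_k\delta_{x_k(t)/d}$ converges weakly to the pushforward of $\mathrm{MP}_c$ by $F_t$.
\end{theorem}

\begin{proof}
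We have $\Theta\le3R$, so Theorem \ref{thm:main} applies to every $p_d$. Put $M_j=S_j/d^{j+1}$. By \eqref{eq:moments},
\[
\dot M_j=2j\Big(\frac{n+1-j}dM_{j-1}+\sum_{i=0}^{j-1}M_iM_{j-1-i}\Big).
\]
Since $M_j(0)\to\int y^j\,\mu(\mathrm dy)$, induction on $j$ shows that $M_j$ converges locally uniformly to a polynomial $m_j$ determined by $\mu$ and $c$.

By \eqref{eq:phi}, the functions $H_d(y,u)=\frac u{2d}\,\phi_{1/u}(d\cdot y)$ extend holomorphically to $u=0$, with $H_d(y,0)=y$. On each compact subset of $\Omega\times\{|u|<1/(15KR)\}$, they are defined for large $d$ and uniformly bounded. By Montel's theorem, every subsequence has a locally uniformly convergent subsequence. Any limit $H$ satisfies $H(y,0)=y$ and
\begin{equation}\label{eq:identify}
\int H(y,u)^j\,\mathrm{MP}_c(\mathrm dy)=(u/2)^jm_j(1/u),\qquad j\ge1,\ u\ne0.
\end{equation}
These conditions determine $H$. Indeed, suppose that two solutions differ by $u^m\psi(y)+O(u^{m+1})$, with $m\ge1$ and $\psi\not\equiv0$. Comparing coefficients of $u^m$ in \eqref{eq:identify} gives $\int y^{j-1}\psi(y)\,\mathrm{MP}_c(\mathrm dy)=0$ for all $j\ge1$. By the Weierstrass approximation theorem, $\psi$ vanishes on $[y_-,y_+]$, and hence on $\Omega$. This is a contradiction.

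The whole sequence therefore converges, and we set $F_t(y)=2tH(y,1/t)$. The numbers $\tau$ converge as well, and the bounds \eqref{eq:Ebounds} pass to the limit. They show that $F_t$ is injective, and that $F_t(y)/y$ and the divided differences of $F_t$ are bounded away from zero. The holomorphic functions $H_d/y$ and $\partial_yH_d$ also converge locally uniformly, which gives \eqref{eq:high}.
\end{proof}

When the initial roots are nonnegative and $t>15KR$, the map $F_t$ is increasing on $[y_-,y_+]$. It is then the monotone transport from $\mathrm{MP}_c$ to the limit law studied in \cite{Cuenca,CM}.

By \eqref{eq:high}, local asymptotics of the Laguerre zeros carry over to the flow. For example, fix $n$ and $k$. Let $j_{n,k}$ be the $k$-th positive zero of the Bessel function $J_n$, and let $0>\alpha_1>\alpha_2>\cdots$ be the zeros of the Airy function. It is classical \cite[\S18.16(iv)]{DLMF} that
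\[
4d\,\xi_{d+1-k}\to j_{n,k}^2,\qquad d^{-1/3}(\xi_k-4d)\to2^{4/3}\alpha_k.
\]
Since $F_t(0)=0$ when $c=0$, substituting these limits in \eqref{eq:high} gives the following.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:high}, if $n$ and $k$ are fixed, then
\[
d\cdot x_{d+1-k}(t)\to\tfrac14F_t'(0)\,j_{n,k}^2,\qquad
\frac{x_1(t)-x_k(t)}{d^{1/3}}\to2^{4/3}F_t'(4)\,(\alpha_1-\alpha_k).
\]
\end{corollary}

\section{Further consequences}\label{sec:further}

\subsection{Long rectangular convolutions}

The Laguerre increments of the flow can be replaced by arbitrary polynomials. This gives a finite, rectangular counterpart of the superconvergence theorem of \cite{BV}. For a Berry--Esseen theorem at fixed degree in the non-rectangular setting, see \cite{AP}.

\begin{theorem}\label{thm:clt}
There is an absolute constant $K'$ with the following property. Let $p_1,\dots,p_M\in\C[x]$ be monic of degree $d$, with parameters $\tau_i,\Theta_i$ as in \eqref{eq:theta}. Put $\tau_*=\sum_i\tau_i$ and $\Theta_*=(\sum_i\Theta_i^2)^{1/2}$, and suppose that $|\tau_*|>4K'\Theta_*$. Then the roots of $p_1\boxplus_d^n\cdots\boxplus_d^np_M$ are the images of $\xi_1,\dots,\xi_d$ under an injective holomorphic map on $\D$. They satisfy \eqref{eq:relative} with $\tau_*$ in place of $t+\tau$ and with $\delta=K'\Theta_*/|\tau_*|$.
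\end{theorem}

For $M$ identical factors with $\tau_1\ne0$, the theorem applies once $M>(4K'\Theta_1/|\tau_1|)^2$. The relative error in each root and each gap is then at most $C\Theta_1^2/(M|\tau_1|^2)$.

\begin{proof}
For $u\in\C^d$ put $\Phi_u(w)=\sum_{j=0}^de_j(u)w^j/d^{\downarrow j}$. Then $\Phi_{u+s\one}(w)\equiv e^{sw}\Phi_u(w)$ modulo $w^{d+1}$. Write $p_i=P_{2\tau_i\one+u^{(i)}}$, and write the convolution as $P_{2\tau_*\one+u}$. By \eqref{eq:conv},
\[
\Phi_u\equiv\prod_i\Phi_{u^{(i)}}\pmod{w^{d+1}}.
\]
In particular $e_1(u)=0$. By Lemma \ref{lem:size}, the entries of $u^{(i)}$ have modulus at most $R_i=10h\Theta_i$. Let $R=10h\Theta_*$. By Proposition \ref{prop:map} and \eqref{eq:scaling}, it suffices to prove that $\max_l|u_l|\le CR$.

Since $\Phi_{\nu\one}(w)=\exp_d(\nu w)$, the Grace--Walsh--Szeg\H{o} theorem and \eqref{eq:exp} show that $\Phi_{u^{(i)}}(w)\ne0$ for $R_i|w|\le d/5$. This polynomial has degree at most $d$, constant term $1$ and no linear term. Factoring it, and using $|\log(1-\zeta)+\zeta|\le|\zeta|^2$ for $|\zeta|\le1/2$, we get
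\[
|\log\Phi_{u^{(i)}}(w)|\le25R_i^2|w|^2/d\qquad\text{for }R_i|w|\le d/10.
\]
So if $|s|\ge20R$, then on $|w|\le2$ we can write $\prod_i\Phi_{u^{(i)}}(d\cdot w/s)=e^{d\kappa(w)}$, where $\kappa$ is holomorphic and $|\kappa|\le\eta:=100R^2/|s|^2$.

The number $\prod_l(s+u_l)$ is $d!$ times the coefficient of $w^d$ in $e^{sw}\Phi_u(w)$. It is thus a nonzero multiple of
\[
\oint e^{d(w+\kappa(w))}\,w^{-d-1}\,\mathrm dw.
\]
For small $\eta$, Rouch\'e's theorem gives a solution $w_0=1+O(\eta)$ of $w+w\kappa'(w)=1$. On the circle $w=w_0e^{\mathrm i\theta}$, the integral is a nonzero multiple of $\int_{-\pi}^\pi e^{dF(\theta)}\,\mathrm d\theta$, where
\[
F(\theta)=w_0(e^{\mathrm i\theta}-1)+\kappa(w_0e^{\mathrm i\theta})-\kappa(w_0)-\mathrm i\theta.
\]
Let $F_0(\theta)=e^{\mathrm i\theta}-1-\mathrm i\theta$. The difference $F-F_0$ and its derivative vanish at $0$, and its second derivative is $O(\eta)$. Hence $|F-F_0|\le C\eta\theta^2$, while $\mathrm{Re}\,F_0\le-\theta^2/5$ on $[-\pi,\pi]$. For $\eta$ below an absolute constant, this gives
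\[
\int_{-\pi}^\pi\big|e^{dF}-e^{dF_0}\big|\,\mathrm d\theta\le\frac{C\eta}{\sqrt d}<\frac2{\sqrt d}\le\frac{2\pi d^de^{-d}}{d!}=\int_{-\pi}^\pi e^{dF_0}\,\mathrm d\theta.
\]
Therefore $\prod_l(s+u_l)\ne0$ whenever $|s|\ge CR$, as required.
\end{proof}

\subsection{The ordinary finite free heat flow}

Since Theorem \ref{thm:main} is uniform in $n$, we may let $n\to\infty$ at fixed $d$. Let $\eta_1>\dots>\eta_d$ be the zeros of the Hermite polynomial $e^{-\partial_y^2/2}y^d$.

\begin{corollary}\label{cor:hermite}
Let $q\in\C[y]$ be monic of degree $d\ge2$, with roots of sum zero and modulus at most $R$. Let $t\in\C$ satisfy $|t|>100K^2R^2/d$, and put $\delta^2=4K^2R^2/(d|t|)$. Then the roots of $e^{-t\partial_y^2/2}q$ are $\sqrt t\,\chi(\eta_k)$, $k=1,\dots,d$, where $\chi$ is holomorphic on $|y|<5\sqrt d$ and
\[
|\chi(y)-y|\le12\sqrt d\,\delta^2,\qquad|\chi'(y)-1|\le10\delta^2.
\]
In particular the roots are simple. They are real if $q$ is real and $t>0$.
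\end{corollary}

\begin{proof}
Let $p(x)=N^{d/2}q(x/\sqrt N)$, so that $\tau=0$ and $\Theta\le R/\sqrt d$. The polynomial $q_N(y,s)=N^{-d/2}p(Ns+\sqrt Ny,\,s/2)$ satisfies $q_N(y,0)=q(y)$ and, by \eqref{eq:flow},
\[
\partial_sq_N=-s\,\partial_y^2q_N-N^{-1/2}\big(y\partial_y^2-(d-1)\partial_y\big)q_N.
\]
This is a linear differential equation on the space of polynomials of degree at most $d$. Hence $q_N(\cdot,s)\to e^{-s^2\partial_y^2/2}q$ as $n\to\infty$. The case $q=y^d$, $s=1$ shows that $(\xi_k-N)/\sqrt N\to\eta_k$.

Take $s=\sqrt t$. By Theorem \ref{thm:main}, the roots of $q_N(\cdot,s)$ are $s\,\chi_N\big((\xi_k-N)/\sqrt N\big)$, where
\[
\chi_N(y)=N^{-1/2}\big(s^{-1}\phi_{s/2}(N+\sqrt Ny)-N\big),\qquad|y|\le5\sqrt d.
\]
By \eqref{eq:Ebounds}, $\chi_N$ satisfies the two stated bounds. Montel's theorem provides a subsequential limit $\chi$, which is injective because $10\delta^2<1$. If $q$ is real and $t>0$, then each $\chi_N$ is real on the real axis, and so is $\chi$.
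\end{proof}

\begin{remark}
For real $q$ with roots of modulus at most $R$, de Bruijn's strip theorem \cite{dB} guarantees real roots from time $R^2$ on. Corollary \ref{cor:hermite} lowers this to $O(R^2/d)$, and that order is optimal. Indeed, for $T>0$ the roots $\mathrm i\sqrt T\eta_k$ of $q=e^{T\partial_y^2/2}y^d$ have modulus at most $2\sqrt{dT}$, and $e^{-t\partial_y^2/2}q$ has nonreal roots for every $t<T$.
\end{remark}

\end{document}
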